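# On the Optimal Complexity of Monotone Coordinate Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Richtárik and Takáč showed that serial coordinate descent with optimal fixed probabilities minimizes a smooth strongly convex function of $n$ variables in $O(\Lambda\log(1/\epsilon))$ steps, where $\Lambda$ is the sum of the coordinate condition numbers. We determine, up to logarithmic factors, the best complexity available to any method that changes one coordinate per step and never increases the objective. It is $\sqrt{n\Lambda}$. The upper bound holds for every smooth strongly convex function. It is attained by a new method, Ricochet, which uses past gradients only to choose the next coordinate. The lower bound holds even for methods that know the solution. Ricochet also has an accelerated $\tilde O(1/k^2)$ rate without strong convexity. With occasional tiny perturbations, it has a $\tilde O(1/k)$ rate on nonsmooth nonseparable convex functions, on which ordinary coordinate descent can stall.

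## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^n}\phi(x),\tag{1}$$
with $\phi$ convex. Call $x^0,x^1,\dots$ a *descent path* if consecutive points differ in at most one coordinate and $\phi(x^{k+1})\le\phi(x^k)$ for all $k$.

Suppose that $\nabla\phi$ has coordinate Lipschitz constants $L_i$, and that $\phi$ is strongly convex with coordinate weights $v_i$. The serial 'NSync method of Richtárik and Takáč [1] generates a descent path. With their optimal probabilities $p_i\propto L_i/v_i$, it needs $O(\Lambda\log(1/\epsilon))$ steps, where
$$\Lambda:=\sum_i L_i/v_i\ \ge\ n .$$
Their bound is optimized over fixed probabilities. We optimize over all ways of choosing coordinates and step lengths, and show that $\Lambda$ can be replaced by $\sqrt{n\Lambda}$, up to logarithms, and by nothing smaller. If all ratios $L_i/v_i$ equal $\kappa$, this replaces $n\kappa$ by $n\sqrt\kappa$.

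Rescaling the coordinates preserves descent paths and $\Lambda$, so we take $L_i=1$ throughout. Our method runs in epochs of the following form, where $e^i$ is the $i$-th coordinate vector.

> **Algorithm 1 (one epoch of Ricochet)**
>
> **Input:** a point $x$, a gap bound $D>0$, a radius $R>0$, a parameter $m>0$.
>
> Set $\gamma=D/(16R)$, $T=m/\gamma$, $t=0$, $S=\emptyset$. Draw $q\in\mathbb R^n$ with density $\pi(q)\propto e^{-\|q\|_\infty}$.
>
> **While** $\phi$ has decreased by less than $D/8$ during this epoch:
>
> 1. Put $g=\nabla\phi(x)$ and $\psi(u)=\|q+ug\|_\infty-\gamma u$. Draw $\xi\sim\mathrm{Exp}(1)$, and let $\tau=\inf\{u\ge0:\ \psi(u)-\min_{[0,u]}\psi\ge\xi\}$.
> 2. If $t+\tau>T$, end the epoch. Otherwise set $t\leftarrow t+\tau$ and $q\leftarrow q+\tau g$.
> 3. Let $i$ be the first index maximizing $|q_i|$, and let $\sigma=\operatorname{sign}q_i$.
> 4. Let $w$ be the largest number with $\phi(x-\sigma we^i)\le\phi(x)-\gamma w$.
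> 5. If $i\notin S$, multiply $w$ by an independent uniform number in $[0,1]$ and add $i$ to $S$.
> 6. Set $x\leftarrow x-\sigma we^i$.

Lines 1–3 apply the Gauss–Southwell rule to a randomly weighted sum $q$ of past gradients. Almost surely the selected coordinate satisfies $\sigma\nabla_i\phi(x)>\gamma$, so $\sigma$ is the sign of the current partial derivative. Thus $q$ affects the iterates only through the choice of $i$.

Line 4 takes the longest step that gains $\gamma$ per unit of length. For a quadratic whose Hessian has unit diagonal, it gives $w=2(|\nabla_i\phi(x)|-\gamma)$. Line 5 randomizes the first step along each coordinate.

**Literature.** Randomized [2, 1], greedy [3] and adaptive [4, 5] selection rules have been studied extensively. Their guarantees for smooth strongly convex functions are linear in a condition number. Gower et al. [6] point out that optimal adaptive probabilities are hard to determine, because each choice affects later iterates.

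Accelerated coordinate methods [2, 7, 8, 9, 10] have square-root dependence on conditioning. They add momentum to the iterates and do not generate descent paths. Section 4 shows that no descent path can match their best bound.

Successive over-relaxation does generate a descent path. It gives a square-root speedup on consistently ordered quadratics [11] and on those with Stieltjes matrices [12]; see [13, 14] for the role of the ordering. We know of no earlier method that attains the accelerated rate along a descent path for general smooth convex functions.

Several of our ingredients are borrowed. The clock in line 1 is that of the bouncy particle sampler [15, 16], with $q$ as the position and $\nabla\phi(x)$ as the velocity. Lemma 5 adapts the computation showing that this sampler preserves its target. Jumps across a level set are used in Monte Carlo over-relaxation [17]. Coordinate steps defined by a prescribed decrease occur in discrete gradient methods [18]. Dissipation proportional to distance, or dry friction, is used for inertial methods in [19].

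## 2 Analysis

*Notation:* Fix a minimizer $x^*$ and write $\Delta(x):=\phi(x)-\phi(x^*)$. For real $a$, let $a_\pm:=\max\{\pm a,0\}$. We set $\operatorname{sign}0=1$. The $\ell_1$ radius of a level set is
$$R(D):=\sup\{\|x-x^*\|_1:\ \Delta(x)\le D\}.$$

**Assumption 1 (Smoothness).** The function $\phi$ is convex and differentiable, has bounded level sets, and satisfies $|\nabla_i\phi(x+se^i)-\nabla_i\phi(x)|\le|s|$ for all $x,s,i$.

In particular, $\|\nabla\phi(x)\|_\infty^2\le2\Delta(x)$.

**Assumption 2 (Strong convexity).** For some $v>0$ and all $x,h$,
$$\phi(x+h)\ge\phi(x)+\langle\nabla\phi(x),h\rangle+\tfrac12\textstyle\sum_iv_ih_i^2 .$$

With $\Lambda=\sum_i1/v_i$, the Cauchy–Schwarz inequality then gives
$$R(D)\le\sqrt{2\Lambda D}.\tag{2}$$

**Theorem 3.** *Let Assumption 1 hold. Choose $D_0\ge\Delta(x^0)$, $0<\epsilon<D_0$ and $0<\rho<1$, and put*
$$J=\lceil\log_{8/7}(D_0/\epsilon)\rceil,\qquad D_j=(7/8)^jD_0,\qquad \ell=\log(2J/\rho).$$
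*Run epochs $j=0,\dots,J-1$ consecutively, with inputs $D_j$, $R_j$ and*
$$m=8n(10+\log\kappa)+4\ell,\tag{3}$$
*where $R_j$ and $\kappa$ are given below. The iterates form a descent path. With probability at least $1-\rho$, this path has at most $K$ steps and ends at a point with $\Delta\le\epsilon$.*

*(a) Under Assumption 2, take $R_j=\sqrt{2\Lambda D_j}$ and $\kappa=2\Lambda/n$. Then*
$$K=17J\sqrt{\Lambda m}+J(n+1+\ell).$$

*(b) Without Assumption 2, take $R_j=R\ge R(D_0)$ and $\kappa=\max\{1,R^2/(n\epsilon)\}$. Then*
$$K=186R\sqrt{m/\epsilon}+J(n+1+\ell).$$

When $\ell=O(n)$, part (a) reads
$$K=O\Big(\sqrt{n\Lambda\log(2\Lambda/n)}\;\lceil\log(D_0/\epsilon)\rceil\Big).$$

The proof compares two facts. If an epoch makes little progress, then convexity forces $\|q\|_\infty$ to become large. But the dynamics nearly preserves the measure $e^{-\|q\|_\infty}\,dx\,dq$, so a large value of $\|q\|_\infty$ is unlikely. We begin with the property of line 4 that lies behind the second fact.

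**Lemma 4.** *Let $\phi$ be convex and bounded below. Fix $i$, a sign $\sigma$ and $\gamma>0$, and put $a(x)=\sigma\nabla_i\phi(x)-\gamma$ wherever this derivative exists. If $a(x)>0$, the length $w(x)$ in line 4 is positive and finite, and*
$$\phi(x-\sigma we^i)\le\phi(x)-\gamma w\qquad\text{for all }0\le w\le w(x).\tag{4}$$
*On each line parallel to $e^i$, every Borel function $F\ge0$ satisfies*
$$\int a_+(x)\,F\big(x-\sigma w(x)e^i\big)\,dx_i\ \le\ \int a_-(x)\,F(x)\,dx_i .\tag{5}$$
*Under Assumption 1 we also have $w(x)\ge2a(x)$.*

*Proof.* Write the line as $z+\sigma se^i$, and put $\chi(s)=\phi(z+\sigma se^i)-\gamma s$. Then $\chi$ is convex, $\chi'=a$, and $\chi(s)\to\infty$ as $s\to-\infty$. The inequality in (4) is equivalent to $\chi(s-w)\le\chi(s)$.

If $\chi'$ is nowhere positive, there is nothing to prove. Otherwise the minimizers of $\chi$ form a compact interval. The function $\chi$ maps each of the two complementary half-lines monotonically onto $(\min\chi,\infty)$. The full step sends a point of the right half-line to the point of the left half-line with the same value of $\chi$. Convexity gives (4), and the substitution $h=\chi(s)$ turns the two sides of (5) into the same integral.

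Under Assumption 1, $\chi(s-w)\le\chi(s)-aw+w^2/2$. Hence $w=2a$ is admissible. ∎

**The epoch in continuous time.** Let $i(q)$ and $\sigma(q)$ be as in line 3, and put
$$a(x,q):=\sigma(q)\nabla_{i(q)}\phi(x)-\gamma .$$
Consider the following Markov process $(S_t,x_t,q_t)$. Between jumps, $S$ and $x$ are constant and $\dot q=\nabla\phi(x)$. Jumps occur at rate $a_+(x,q)$. A jump executes lines 3–6 and leaves $q$ unchanged. By (4), $\phi(x_t)$ is nonincreasing, so the rate is bounded and the process is defined for all $t$.

The function $\psi$ in line 1 is a maximum of finitely many affine functions. Therefore
$$\psi'(u)=a(x,q+ug)\quad\text{for almost every }u.\tag{6}$$
By convexity, $\int_0^u(\psi')_+=\psi(u)-\min_{[0,u]}\psi$. Thus line 1 samples the waiting time to the next jump. An epoch is this process stopped at time $T$, or earlier if the decrease reaches $D/8$.

**Lemma 5.** *Let Assumption 1 hold. Start the process from any point $x_0$, with $S_0=\emptyset$ and $q_0\sim\pi$, and let $R\ge R(\Delta(x_0))$. For every $t\ge0$, the vector $q_t$ has a density bounded by*
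$$e^{\gamma t+2n}\,\big(1+tR/n^2\big)^n\,\pi(q).$$

*Proof.* When $S_t=S$, the point $x_t$ lies in the affine space $X_S=x_0+\operatorname{span}\{e^i:i\in S\}$. Let $dx_S$ be Lebesgue measure on $X_S$, understood as a unit point mass if $S=\emptyset$. Define
$$c_k(t)=e^{\gamma t}\frac{(t/2)^k}{k!},\qquad c_{-1}=0,\qquad\text{so that}\qquad c_k'=\gamma c_k+\tfrac12c_{k-1}.$$
Let $\nu_t^{S,j}$ be the law of $(x_t,q_t)$ restricted to the event that $S_t=S$ and at most $j$ jumps have occurred. We claim that, for all $S$ and $t$,
$$\nu_t^{S,j}\ \le\ c_{|S|}(t)\,\pi(q)\,dx_S\,dq .\tag{7}$$
We use induction on $j$. For $j=-1$ the measure is zero. Assume (7) for $j-1$, fix $S$, and put $k=|S|$.

Consider jumps at time $s$ that are preceded by at most $j-1$ jumps. A jump does not change $q$, so one that arrives at $(S,x,q)$ uses the coordinate $i=i(q)$ and the sign $\sigma(q)$. This requires $i\in S$, and there are two possibilities.

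- *A full step within $X_S$.* By induction, these steps depart at a rate with density at most $a_+c_k(s)\pi(q)$. By (5), applied on each line with $q$ fixed, they arrive at a rate with density at most $a_-c_k(s)\pi(q)$.
- *A first step along $e^i$.* Its origin is the unique $x'\in X_{S\setminus\{i\}}$ that agrees with $x$ outside coordinate $i$. The jump rate is $a_+(x',q)$, and the landing point is uniform on an interval of length at least $2a_+(x',q)$. These steps therefore arrive at a rate with density at most $\frac12c_{k-1}(s)\pi(q)$.

The total arrival rate thus has a density
$$I_s(x,q)\le\big[a_-(x,q)\,c_k(s)+\tfrac12c_{k-1}(s)\big]\,\pi(q).\tag{8}$$

Fix $(x,q)$, write $g=\nabla\phi(x)$, and define
$$P(u)=\exp\Big(-\int_0^ua_+(x,q-u'g)\,du'\Big),\qquad H(u)=\pi(q-ug)\,P(u).$$
The motion between jumps translates $q$ for each fixed $x$, so it preserves $dx_S\,dq$. Decompose according to the time $u$ since the last jump. This shows that $\nu_t^{S,j}$ has density
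$$\mathbf 1_{k=0}\,H(t)+\int_0^tI_{t-u}(x,q-ug)\,P(u)\,du .\tag{9}$$

Now evaluate $a$ at $(x,q-ug)$. As in (6), $\frac{d}{du}\log\pi(q-ug)=a+\gamma$ almost everywhere. Hence $H'=(\gamma-a_-)H$, and
$$-\frac{d}{du}\big[c_k(t-u)H(u)\big]=\big[a_-\,c_k(t-u)+\tfrac12c_{k-1}(t-u)\big]H(u).$$
By (8), the integral in (9) is at most $c_k(t)H(0)-c_k(0)H(t)$. Since $c_k(0)=\mathbf 1_{k=0}$ and $H(0)=\pi(q)$, this proves (7).

Let $j\to\infty$. The point $x_t$ stays in the $\ell_1$ ball of radius $R$ about $x^*$. The intersection of this ball with $X_S$ has volume at most $(2R)^k/k!$. Integrating over $x$ and summing over $S$ bounds the density of $q_t$ by
$$e^{\gamma t}\,\pi(q)\sum_{k=0}^n\binom nk\frac{(tR)^k}{(k!)^2}.$$
The inequality $1/k!\le e^n/n^k$ completes the proof. ∎

**Lemma 6.** *Let Assumption 1 hold. Suppose that an epoch starts with $\Delta(x_0)\le D$ and $R\ge R(D)$. Let $m$ be given by (3), with $\ell>0$ and $\kappa\ge\max\{1,R^2/(nD)\}$. With probability at least $1-2e^{-\ell}$, the epoch ends with $\Delta\le7D/8$ and takes at most $12R\sqrt{m/D}+n+1+\ell$ steps.*

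*Proof.* **Failure forces $q$ to be large.** Suppose that the epoch ends with $\Delta>7D/8$. Then it lasted until time $T$ and decreased $\phi$ by less than $D/8$. By (4), its step lengths satisfy
$$\textstyle\sum w\le D/(8\gamma)=2R.$$

Let $M=\max_{t\le T}\|q_t\|_\infty$ and $V_t=\langle q_t,x_t-x^*\rangle$, so that $|V_t|\le MR$. Between jumps, convexity gives
$$\dot V_t=\langle\nabla\phi(x_t),x_t-x^*\rangle\ge\Delta(x_t)>7D/8 .$$
A jump of length $w$ lowers $V$ by at most $Mw$. Hence
$$\tfrac78DT\le V_T-V_0+M\textstyle\sum w\le4MR .$$
Since $T=16mR/D$, failure implies
$$M\ge7m/2 .\tag{10}$$

**Large $q$ is unlikely.** We have $\|\dot q\|_\infty\le\sqrt{2D}$. So (10) implies that $\|q_t\|_\infty\ge7m/2-1$ at some multiple $t\le T$ of $1/\sqrt{2D}$. Put $y=m/n$. The number of these times is at most
$$1+T\sqrt{2D}\le24\,y\,n^{3/2}\sqrt\kappa ,$$
and $1+TR/n^2\le17\kappa y$.

Under $\pi$, the variable $\|q\|_\infty$ has the $\mathrm{Gamma}(n,1)$ law, so $\int e^{\|q\|_\infty/2}\pi(q)\,dq=2^n$. By Lemma 5, Markov's inequality and a union bound, the probability of (10) is at most
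$$24\,y\,n^{3/2}\sqrt\kappa\cdot e^{m+2n}(17\kappa y)^n\cdot2^ne^{1/2-7m/4}
\ \le\ (40\kappa y)^n(252\kappa y)^ne^{-3m/4}
\ \le\ (101\kappa y)^{2n}e^{-3m/4}.$$
By (3), $y\ge80+8\log\kappa$. Thus $\kappa\le e^{y/8}$ and $101y\le e^{y/8}$. The probability of failure is therefore at most $e^{-m/4}\le e^{-\ell}$.

**Counting the steps.** Put $b=\sqrt{R/T}$. Every step belongs to at least one of three classes.

- First steps along a coordinate. There are at most $n$ of them.
- Full steps taken when $a>b$. Each has length at least $2b$. All steps of the epoch except the last have total length at most $2R$, so this class has at most $R/b+1$ members.
- Steps taken when $a\le b$. They occur with conditional intensity at most $b$, so their number $Y$ satisfies $\mathbf E\,e^Y\le e^{(e-1)bT}$. Hence $Y\le2bT+\ell$ with probability at least $1-e^{-\ell}$.

The total is then at most $3\sqrt{RT}+n+1+\ell$, and $\sqrt{RT}=4R\sqrt{m/D}$. ∎

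*Proof of Theorem 3.* The iterates form a descent path by (4). In both cases $R_j\ge R(D_j)$ and $\kappa\ge\max\{1,R_j^2/(nD_j)\}$. For (a) this follows from (2), and for (b) from $D_j>\epsilon$.

Apply Lemma 6 to each epoch, conditionally on the success of the earlier ones. With probability at least $1-2Je^{-\ell}=1-\rho$, all epochs succeed. The final gap is then at most $D_J\le\epsilon$, and the number of steps is at most
$$12\sqrt m\sum_{j<J}R_j/\sqrt{D_j}+J(n+1+\ell).$$
In (a), each summand equals $\sqrt{2\Lambda}$. In (b), the sum is at most $R\epsilon^{-1/2}/(1-\sqrt{7/8})\le15.5\,R\epsilon^{-1/2}$. ∎

**Comparison with greedy selection.** Assumption 2 was used only through (2). Suppose that $\phi$ is $\mu_1$-strongly convex in the $\ell_1$ norm. Then (2) holds with $\Lambda=\max\{n,1/\mu_1\}$, and so does Theorem 3(a). The corresponding bound for the Gauss–Southwell rule is $\mu_1^{-1}\log(D_0/\epsilon)$ [3].

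## 3 Nonsmooth functions

The usual theory of coordinate descent requires the nonsmooth part of the objective to be separable [20]. Without separability, a nonoptimal point can be the strict minimizer along every coordinate line through it, and no descent path can leave that point. For Ricochet, one tiny perturbation per epoch removes this obstacle, and its size enters the bound only logarithmically.

Modify the start of each epoch as follows. Add to $x$ a vector drawn uniformly from the $\ell_1$ ball of radius $\eta$, and set $S=\{1,\dots,n\}$.

**Theorem 7.** *Let $\phi$ be convex with bounded level sets, and suppose that $|\phi(x)-\phi(x')|\le G\|x-x'\|_1$ for all $x,x'$. Choose $D_0\ge2\Delta(x^0)$, $R\ge R(D_0)$, $0<\epsilon<D_0$, $0<\rho<1$ and $0<\eta\le\epsilon/(16G)$. Put*
$$J=\lceil\log_{16/15}(D_0/\epsilon)\rceil,\quad D_j=(15/16)^jD_0,\quad\ell=\log(2J/\rho),\quad m=8n\log(2R/\eta)+4\ell .$$
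*Run the modified epochs $j=0,\dots,J-1$ with inputs $D_j,R,m$. Almost surely, $\phi$ is differentiable wherever its gradient is requested. With probability at least $1-\rho$, the final gap is at most $\epsilon$ and the number of coordinate steps is at most*
$$512\,mGR/\epsilon+J\ell .$$

*Proof.* Consider an epoch whose starting point, before the perturbation, has gap at most $14D/15$, where $D=D_j>\epsilon$. After the perturbation the gap is at most $14D/15+G\eta\le D$.

Let $B_\eta$ be the perturbation ball. The initial law of $(x,q)$ is at most $\pi(q)\,dx\,dq/\operatorname{vol}(B_\eta)$, and there are no first steps. Inequality (5) does not require smoothness. So the induction proving (7) applies with $c(t)=e^{\gamma t}/\operatorname{vol}(B_\eta)$ in place of $c_k(t)$, and with the term $c_{k-1}$ deleted.

This induction also shows that each landing point has a density. Since convex functions are differentiable almost everywhere, the process is almost surely well defined. Integrating over $x$ bounds the density of $q_t$ by $e^{\gamma t}(R/\eta)^n\pi(q)$.

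If the epoch ends with $\Delta>7D/8$, then (10) holds, because its proof used only convexity and (4). We now have $\|\dot q\|_\infty\le G$ and $GT\le mR/\eta$. Also $R\ge D_0/G\ge16\eta$, so $m\ge27$. A time grid of spacing $1/G$ bounds the probability of (10) by
$$(1+GT)\,e^m(2R/\eta)^ne^{1/2-7m/4}\le2m\,(2R/\eta)^{2n}e^{-3m/4}\le e^{-m/4}\le e^{-\ell}.$$

The jump rate is at most $G$. So, with probability at least $1-e^{-\ell}$, the epoch takes at most $2GT+\ell=32mGR/D+\ell$ steps.

A successful epoch ends with gap at most $7D_j/8=14D_{j+1}/15$, as the next epoch requires. A union bound and the estimate $\sum_{j<J}1/D_j\le16/\epsilon$ finish the proof. ∎

## 4 Optimality

The next two results concern all descent paths. They apply to every selection rule and every monotone line search, even if the method knows $\phi$ and $x^*$.

**Theorem 8.** *For every even $n$ and every $\Lambda\ge n$, there is a quadratic satisfying Assumptions 1 and 2 with $\sum_i1/v_i=\Lambda$, and a starting point from which every descent path needs at least $\sqrt{n\Lambda}/(2\pi)$ steps to halve the gap.*

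*Proof.* Put $\mu=n/\Lambda$, and define $\vartheta\in(0,\pi/2]$ by $\cos\vartheta=1-\mu$. Let $\phi(x)=\frac12x^TAx$, where $A$ is block diagonal with $n/2$ blocks
$$A_0=\begin{pmatrix}1&-\cos\vartheta\\-\cos\vartheta&1\end{pmatrix}.$$
We may take $v_i=\mu$. Start from $x^0=(1,\dots,1)$.

Within one block, use the variable $y=A_0^{1/2}x$, and let $y^0$ be its initial value. The two partial derivatives vanish on two lines through the origin, at angles $\pm\vartheta/2$ from $y^0$. A descent step replaces $y$ by a convex combination of $y$ and its mirror image in one of these lines.

After $k$ steps in the block, $y$ is therefore a convex combination of vectors of length $\|y^0\|_2$ that make an angle at most $k\vartheta$ with $y^0$. If $k\vartheta\le1$, it follows that
$$\|y\|_2^2\ge\cos^2(k\vartheta)\,\|y^0\|_2^2\ge(1-k\vartheta)\,\|y^0\|_2^2 .$$
The resulting lower bound is trivially true if $k\vartheta>1$.

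Summing over the blocks gives $\phi(x^K)\ge(1-2K\vartheta/n)\,\phi(x^0)$. Halving thus requires $K\ge n/(4\vartheta)$. Finally, $\mu=1-\cos\vartheta\ge4\vartheta^2/\pi^2$, which gives the claim. ∎

Take $D_0=\phi(x^0)$, $\epsilon=D_0/2$ and $R=R(D_0)$ in this example. By (2), at least $R\sqrt{n/\epsilon}/(4\pi)$ steps are needed. Thus the leading terms in both parts of Theorem 3 are optimal up to logarithmic factors.

**Descent paths can be slower than momentum.** After a rescaling that makes the weights $v_i$ equal, the methods of [7, 8] need $O(\sum_iv_i^{-1/2}\log(1/\epsilon))$ iterations. We always have $\sum_iv_i^{-1/2}\le\sqrt{n\Lambda}$, with equality for equal weights. For unequal weights, the smaller bound is out of reach of descent paths.

**Proposition 9.** *For infinitely many $n$, there is a quadratic satisfying Assumptions 1 and 2 with $\sum_iv_i^{-1/2}=O(n)$ and $\sqrt{n\Lambda}=\Theta(n^{4/3})$, and a starting point from which every descent path needs $\Omega(n^{4/3})$ steps to halve the gap.*

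*Proof.* Let $l\ge2$ and $k=l^3$. Take two stars with $k$ leaves each, and join their centers by a path of $l$ edges. This tree has $n=2k+l$ edges and $n+1\le3k$ vertices. Let $B$ be its signed vertex–edge incidence matrix, and put $\phi(x)=\frac14\|Bx\|_2^2$. Then $L_i=1$.

Write $y=Bx$. Deleting an edge $e$ splits the tree, and $|x_e|$ is the absolute value of the sum of $y$ over either part. For a leaf edge, $|x_e|$ is therefore the value of $|y|$ at the leaf. For every edge,
$$|x_e|\le\tfrac12\|y\|_1\le\tfrac12\sqrt{n+1}\,\|y\|_2.\tag{11}$$
It follows that Assumption 2 holds with $v_e=1/4$ on leaf edges and $v_e=1/(l(n+1))$ on path edges. These weights have the stated properties.

Start with $y=1$ on the leaves of one star, $y=-1$ on the leaves of the other, and $y=0$ elsewhere. Then $\|y\|_2^2=2k$, and $|x_e|=k$ on each path edge.

A descent step on an edge preserves the sum of the two endpoint values and does not increase their distance from each other. So $\|y\|_\infty\le1$ throughout, and each step changes $x_e$ by at most $2$. Once $\|y\|_2^2\le k$, (11) gives $|x_e|\le\sqrt3\,k/2$. Each of the $l$ path edges must therefore be updated at least $k/16$ times. ∎

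**Neither ingredient suffices alone.** Ricochet differs from serial 'NSync in two ways: it selects coordinates adaptively, and it overshoots. On every quadratic, adaptive selection with moderate steps still needs order $\Lambda$ iterations, for the best choice of $v$. So does constant over-relaxation with fixed probabilities.

**Proposition 10.** *Let $n\ge2$ and $\phi(x)=\frac12x^TAx$, where $A\succ0$ has unit diagonal. Put*
$$\Lambda^*=\min\Big\{\sum_i1/v_i:\ 0\prec\operatorname{Diag}(v)\preceq A\Big\}.$$

*(a) There is a starting point from which every sequence of steps $x_i\leftarrow x_i-\theta_k\nabla_i\phi(x)$, with $0\le\theta_k\le\theta$ and $0<\theta<2$, needs at least $(2-\theta)\Lambda^*/(4\pi\theta)$ steps to halve the gap.*

*(b) For serial 'NSync with any fixed probabilities $p_i$ and stepsizes $\theta_i\in[0,2]$, there is $x^0\ne0$ such that $\mathbf E\,\phi(x^k)\ge(1-2/\Lambda^*)^{2k}\phi(x^0)$ for all $k$.*

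*Proof.* (a) Nesterov's theorem [21], in its dual form, states that every $C\succeq0$ satisfies
$$\max_{s\in\{\pm1\}^n}s^TCs\ \ge\ \tfrac2\pi\min\{\operatorname{tr}Y:\ Y\text{ diagonal},\ Y\succeq C\}.$$
For $C=A^{-1}$ the minimum is $\Lambda^*$. Let $s$ be a maximizer and put $x^0=A^{-1}s$. Then $\|\nabla\phi(x^0)\|_\infty=1$ and $\phi(x^0)\ge\Lambda^*/\pi$.

Suppose that $K$ steps, of lengths $w_k$, decrease $\phi$ by $d$ in total. Convexity at $x^0$ gives $d\le\sum_kw_k$. Step $k$ decreases $\phi$ by at least $\frac{2-\theta}{2\theta}w_k^2$. By Cauchy–Schwarz, $d\ge\frac{2-\theta}{2\theta}\,d^2/K$. Halving requires $d\ge\Lambda^*/(2\pi)$, and the claim follows.

(b) Let $W=\operatorname{Diag}(p_i\theta_i)$. Then $\operatorname{tr}W\le2$ and $\mathbf E\,x^k=(I-WA)^kx^0$. Let $\lambda\ge0$ be the smallest eigenvalue of $WA$. If $\lambda>0$, then $A\succeq\lambda W^{-1}$, so $\Lambda^*\le2/\lambda$. In all cases, $\lambda\le2/\Lambda^*\le1$. Take $x^0$ to be a corresponding eigenvector and apply Jensen's inequality. ∎

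## 5 Implementation

**Cost of a step.** Our bounds count coordinate updates. Like the Gauss–Southwell rule, Ricochet needs the current gradient. Suppose that changing one coordinate changes at most $d$ partial derivatives, as happens for sparse partially separable problems.

Between jumps, the functions $t\mapsto\pm q_i(t)$ are $2n$ lines, and a step replaces at most $2d$ of them. Lines 1–3 amount to two searches on their upper envelope. With the data structure of [22], selection costs $O(d\log^2n)$ operations per step, after $O(n\log n)$ work at the start of each epoch. The remaining work is to update $d$ partial derivatives and solve the scalar equation in line 4.

To initialize $q$, multiply a uniform point of $[-1,1]^n$ by an independent $\mathrm{Gamma}(n+1,1)$ variable.

**Limitations.** The method needs upper bounds on the initial gap and on $\Lambda$ or $R$, although it does not need the individual weights $v_i$. The analysis assumes that line 4 is solved exactly. We have not analyzed inexact line searches or tested the method numerically.
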